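# The Worst-Case Order of the Arctangent Smoothing Inexact Newton Method for Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

The arctangent smoothing inexact Newton method of Wan, Li, and Huang is analyzed at regular solutions of $n$-dimensional complementarity problems, that is, at strictly complementary solutions with nonsingular reduced Jacobian and locally Lipschitz derivative. For every choice of its constants and every nonincreasing sequence of inexact parameters fixed in advance, a smooth, strongly monotone problem is constructed on which the R-order is at most $1+O(n^{-1/2})$. If the inexact parameters vanish or decay fast enough, the line search in the example rejects the unit step in all but an $O(n^{-1/2})$ fraction of the iterations, and convergence is not Q-superlinear. For such parameters the bound is sharp, up to the square of the backtracking factor in the coefficient of $n^{-1/2}$. In contrast, if the inexact parameter is the square root of the current residual norm, every run converging to a regular solution is Q-superlinear with R-order at least $\sqrt2$. No rule for choosing these parameters guarantees a higher order.

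## 1. Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$
Equivalently, $\min\{x,F(x)\}=0$. Smoothing methods replace the minimum by a differentiable function of an additional parameter $\mu>0$.

Chen and Mangasarian [2] generated such functions from probability densities. Qi, Sun, and Zhou [3] treated $\mu$ as a Newton variable and drove it toward a multiple of the squared residual. When the extended system is locally Lipschitz and strongly semismooth, with nonsingular generalized Jacobians at the solution, their method converges quadratically. Extensions are given in [4, 5], and an inexact variant in [6].

Wan, Li, and Huang [1] combined this framework with the following function of Li and Li [7], which corresponds to the Cauchy density:
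$$\psi_\mu(t)=\frac{2t}{\pi}\arctan\frac t\mu-\frac\mu\pi\ln\Big(1+\frac{t^2}{\mu^2}\Big),\qquad
\phi(\mu,\xi,\zeta)=\frac12\big(\xi+\zeta-\psi_\mu(\xi-\zeta)\big).\tag{2}$$
With $z=(\mu,x)$, they apply a damped Newton method to
$$H(z)=(\mu,\Phi(z)),\qquad \Phi_i(z)=\phi(\mu,x_i,F_i(x)).\tag{3}$$
The Newton equation is relaxed by inexact parameters $\theta_k$ chosen in advance. The logarithm in (2) is the source of the coercivity result [1, Lemma 12]. Superlinear convergence is asserted in [1, Theorem 17], and the experiments there suggest that $\theta_k>0$ can do better than $\theta_k=0$.

In this paper, we determine how large an order this method can guarantee at regular solutions (Definition 2). The logarithm also makes $H$ non-Lipschitz there, so the theory of [3] does not apply. The results are as follows.

1. For every nonincreasing sequence $\{\theta_k\}$ fixed in advance, the worst-case R-order is at most $1+O(n^{-1/2})$, even for separable, strongly monotone $C^\infty$ problems. If $\theta_k$ decays fast enough, Q-superlinear convergence can fail (Theorem 18).
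2. For exact steps, or sufficiently fast decay of $\theta_k$, the worst-case R-order is $1+\Theta(n^{-1/2})$, with explicit constants (Corollary 19).
3. The choice $\theta_k=\|H(z^k)\|^{1/2}$ near the solution gives Q-superlinear convergence and R-order at least $\sqrt2$ in every dimension. No choice guarantees a larger order (Theorems 12 and 13).

Thus, in high dimension, a suitably inexact step has a better worst-case order than the exact step. This contrasts with smooth equations, where forcing terms are made small in order to recover the order of Newton's method [8].

The rejection of unit steps near a solution is familiar as the Maratos effect [9], and a related difficulty for primal barrier methods was explained by Wright [10]. Prescribing finitely many iterates by interpolation, as we do in Lemma 17, is a standard device for lower bounds; see [11]. The factor $\sqrt n$ also occurs in global upper bounds for path-following smoothing methods [12]. Here it enters the asymptotic order, with matching bounds on both sides. We know of no earlier result of this kind for smoothing Newton methods.

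Section 2 isolates the singular part of $H$. Section 3 states the algorithm and describes its line search near a solution. Section 4 gives general bounds on the order, Section 5 constructs the worst-case problems, and Section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $e=(1,\dots,1)^T$, and
$$u=e/\sqrt n,\qquad \kappa=\sqrt n/\pi,\qquad \Psi=\|H\|^2 .$$
The notation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Implied constants may depend on the problem and on the constants of the algorithm, except in statements about $n\to\infty$, where they do not depend on the problem.

## 2. The Smoothing Function near a Solution

We begin with some elementary properties of (2).

**Proposition 1.** *The function $\phi$ is concave on $\{\mu>0\}$. With $t=\xi-\zeta$,*
$$\phi_\xi=\frac12-\frac1\pi\arctan\frac t\mu\in(0,1),\qquad \phi_\zeta=1-\phi_\xi,\qquad \phi_\mu=\frac1{2\pi}\ln\Big(1+\frac{t^2}{\mu^2}\Big).$$
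*For $t\ne0$,*
$$\phi=\min\{\xi,\zeta\}+\frac{|t|}\pi\arctan\frac\mu{|t|}+\mu\phi_\mu,\qquad\text{so}\qquad 
\phi_\mu\le\frac{\phi-\min\{\xi,\zeta\}}{\mu}\le\phi_\mu+\frac1\pi.\tag{4}$$

*Proof.* The function $\psi_\mu(t)=\mu\psi_1(t/\mu)$ is the perspective of the convex function $\psi_1$, so it is jointly convex. The formulas follow by differentiation and from $\arctan s+\arctan(1/s)=\pi/2$ for $s>0$. ∎

**Definition 2.** A solution $x^*$ of (1) is *regular* if $x^*+F(x^*)>0$, $F'$ is Lipschitz near $x^*$, and the Jacobian $J$ of $\min\{x,F(x)\}$ at $x^*$ is nonsingular. We write $z^*=(0,x^*)$.

**Proposition 3.** *Let $x^*$ be regular. Near $z^*$, for $\mu>0$,*
$$\Phi(z)=S(z)-\kappa\mu\ln\mu\;u,\tag{5}$$
*where $S$ has a Lipschitz Jacobian on a full neighborhood of $z^*$ and $S(0,x)=\min\{x,F(x)\}$. If $F$ is $C^\infty$, so is $S$. Moreover,*
$$\|z-z^*\|\asymp\mu+\|\Phi(z)+\kappa\mu\ln\mu\;u\|.\tag{6}$$

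*Proof.* Each $t_i=x_i-F_i(x)$ has a constant nonzero sign near $x^*$. By (4), formula (5) holds with
$$S_i(z)=\min\{x_i,F_i(x)\}+\frac{|t_i|}{\pi}\arctan\frac{\mu}{|t_i|}+\frac{\mu}{2\pi}\ln(\mu^2+t_i^2).$$
The map $z\mapsto(\mu,S(z))$ vanishes at $z^*$ and has a nonsingular Jacobian there. This gives (6). ∎

## 3. The Algorithm and Its Line Search

The following is [1, Algorithm 8], except that we also allow $\theta_k$ to vanish or to depend on the iterates. The stopping test is omitted because $\mu_k$ stays positive.

**Algorithm 4.**

*Step 0.* Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, and $\mu_0>0$ with $c:=\mu_0\gamma<1$. Choose $x^0$, and set $z^0=(\mu_0,x^0)$ and $k=0$.

*Step 1.* Take $\theta_k\in[0,\bar\theta]$, where $\bar\theta<1-c$ is fixed.

*Step 2.* Solve
$$H(z^k)+H'(z^k)\Delta z^k=\big(c\min\{1,\Psi(z^k)\},\ \theta_k\Phi(z^k)\big).\tag{7}$$

*Step 3.* Let $\alpha_k$ be the largest $\alpha\in\mathcal A:=\{1,\delta,\delta^2,\dots\}$ such that
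$$\Psi(z^k+\alpha\Delta z^k)\le[1-2\sigma(1-c-\theta_k)\alpha]\,\Psi(z^k).\tag{8}$$

*Step 4.* Set $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$ by one, and go to Step 1.

A step is called *damped* if $\alpha_k<1$. Put
$$h_k=\|H(z^k)\|,\qquad \lambda=2-2\sigma(1-c).$$
Then $c<\lambda-1<1$, and the bracket in (8) is at least $\lambda-1$.

The derivative of $\Psi$ along $\Delta z^k$ is at most $-2(1-c-\theta_k)\Psi(z^k)$, so Step 3 terminates. For monotone $F$, Proposition 1 shows that $H'(z)$ is nonsingular when $\mu>0$. Hence the algorithm is well defined on all our examples (cf. [1, Theorem 10]). The sequence $h_k$ decreases, and induction gives
$$\mu_k\ge\mu_{k+1}\ge c\min\{1,h_k^2\}>0.\tag{9}$$
After a damped step, $\mu_{k+1}\ge(1-\delta)\mu_k$.

**Definition 5.** A *regular run* is a sequence generated by Algorithm 4 that converges to $z^*=(0,x^*)$ with $x^*$ regular. Its *order* is the R-order (cf. [13])
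$$\liminf_{k\to\infty}\Big(\ln\frac1{\|z^k-z^*\|}\Big)^{1/k}.$$

Along a regular run, (6) and (9) eventually give $ch_k^2\le\mu_k\le h_k$ and $\mu_k\le\|z^k-z^*\|=O(h_k|\ln h_k|)$. The order is therefore unchanged if the error is replaced by $h_k$ or by $\mu_k$.

On $[0,1]$, define
$$d(\alpha)=\alpha+(1-\alpha)\ln(1-\alpha)=\sum_{i\ge2}\frac{\alpha^i}{i(i-1)},\qquad D(\alpha)=\frac{d(\alpha)}{1-\alpha}\quad(\alpha<1).$$
Both functions are increasing, and
$$d(1)=1,\qquad \alpha^2/2\le d(\alpha)\le\alpha^2,\qquad (1-\alpha)d(\alpha)\le\alpha^2/2.$$

In the next two lemmas, $x^*$ is regular, $z$ is close to $z^*$, $h=\|H(z)\|$, $\mu>0$, and $w:=ch^2/\mu\le1$. The direction $\Delta z$ is given by (7) with parameter $\theta$.

**Lemma 6.** *We have $\|\Delta z\|=O(h+\mu|\ln\mu|)$. For $\alpha\in(0,1]$, the first component of $z+\alpha\Delta z$ is $\mu(1-\alpha(1-w))$, and*
$$\Phi(z+\alpha\Delta z)=(1-\alpha+\alpha\theta)\Phi(z)-\kappa\mu\,d(\alpha(1-w))\,u+R,\tag{10}$$
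*where*
$$R=S(z+\alpha\Delta z)-S(z)-\alpha S'(z)\Delta z=O(h^2+\mu^2\ln^2\mu)=O(h^2\ln^2h).$$
*In particular,*
$$\|H(z+\Delta z)\|\le\theta h+\kappa\mu+O(h^2+\mu^2\ln^2\mu).\tag{11}$$

*Proof.* We have $\Delta\mu=-(1-w)\mu$. The matrix $\partial_x\Phi=\partial_xS$ is close to $J$, and $\partial_\mu\Phi=O(|\ln\mu|)$. This proves the bound on $\Delta z$.

For $g(\mu)=-\mu\ln\mu$ and $0\le s<1$, direct calculation gives
$$g((1-s)\mu)-g(\mu)+s\mu g'(\mu)=-\mu d(s).$$
Together with (5) and $\Phi'(z)\Delta z=-(1-\theta)\Phi(z)$, this yields (10). The remaining estimates follow from $\mu\le h$ and $d\le1$. ∎

The line search is governed by the *scaled residual* $r=-\Phi(z)/\mu$ and the function
$$G(\alpha,r)=\alpha(\lambda-\alpha)(1+\|r\|^2)-2\kappa(1-\alpha)d(\alpha)\,u^Tr-\kappa^2d(\alpha)^2 .$$
Note that $G(1,r)=(\lambda-1)(1+\|r\|^2)-\kappa^2$.

**Lemma 7.** *Put $B=2\kappa/\sqrt{\lambda-1}$.*

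(i) *If $z$ is close enough to $z^*$, $\theta$ is small enough, and $h\ge B\mu$, then the unit step is accepted.*

(ii) *Let $z\to z^*$ and $\theta\to0$ with $r$ bounded, and fix $\alpha\in\mathcal A$. The right side of (8) minus its left side equals $\mu^2(G(\alpha,r)+o(1))$. If $\alpha<1$, the trial point has first component $\mu(1-\alpha+o(1))$ and scaled residual $r+\kappa D(\alpha)u+o(1)$. These estimates are uniform for $r$ in a bounded set.*

*Proof.* (i) By (11), $\|H(z+\Delta z)\|\le(\theta+\kappa/B+o(1))h\le\sqrt{\lambda-1}\,h$.

(ii) Here $w=O(\mu)$ and $R=o(\mu)$. Lemma 6 gives
$$H(z+\alpha\Delta z)=\mu\big(1-\alpha,\ -(1-\alpha)r-\kappa d(\alpha)u\big)+o(\mu).$$
Substitute this and $\Psi(z)=\mu^2(1+\|r\|^2)$ into (8). ∎

Thus consecutive damped steps follow a limiting recursion that does not involve $F$.

**Definition 8.** A *chain of length $m$* consists of $r_0,\dots,r_m\in\mathbb R^n$ and $a_0,\dots,a_{m-1}\in\mathcal A\setminus\{1\}$ such that, for $j<m$,
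$$r_{j+1}=r_j+\kappa D(a_j)u,\qquad G(a_j,r_j)\ge0,\qquad G(\alpha,r_j)\le0\quad(\alpha\in\mathcal A,\ \alpha>a_j).$$
It is *strict* if all these inequalities are strict and $G(1,r_m)>0$. We write $p_j=u^Tr_j$, and $M_n$ denotes the supremum of the lengths of chains in $\mathbb R^n$.

**Lemma 9.** (i) *$M_n$ is finite, and $M_n\le(1+o(1))\sqrt n/(2\delta^2\lambda^2)$ as $n\to\infty$.*

(ii) *For each $n\ge10$ there is a strict chain of length $m=m_n\ge1$ with $r_0=p_0u$, $p_0>0$, and*
$$\chi:=\frac{2p_m}{\kappa}\Big(1-\frac{\kappa^2}{1+p_m^2}\Big)\ne1.$$
*As $n\to\infty$, these chains satisfy*
$$m_n\ge(1-o(1))\frac{\sqrt n}{2\lambda^2},\qquad \min_j a_j=O(n^{-1/2}).$$

*Proof.* Let $V(p)=\int_0^p t^2(1+t^2)^{-2}\,dt$, so that $V(\infty)=\pi/4$.

(i) Fix $j<m$, and write $p=p_j$ and $\alpha=a_j/\delta$. The inequalities $G(1,r_j)\le0$ and $G(\alpha,r_j)\le0$ give
$$(\lambda-1)(1+p^2)\le\kappa^2,\qquad(\lambda-\alpha)(1+p^2)\le\kappa\alpha\max\{p,0\}+\kappa^2\alpha^3.\tag{12}$$
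Also,
$$p_{j+1}-p_j\ge\kappa\delta^2\alpha^2/2.\tag{13}$$
With $y=\kappa\alpha/\sqrt{1+p^2}$, (12) implies $\lambda-1\le y+y^2$, hence $y\ge(\lambda-1)/2$. Therefore
$$p_{j+1}-p_j\ge\eta(1+p^2)/\kappa,\qquad \eta:=\delta^2(\lambda-1)^2/8.$$
By (12), this lower bound is at most $\sqrt{1+p^2}$. On an interval of that length starting at $p$, we have $1+t^2\le4(1+p^2)$. Consequently,
$$\arctan p_{j+1}-\arctan p_j\ge\eta/(4\kappa).\tag{14}$$
In particular, $M_n<\infty$.

Now fix $T>1$ and let $n\to\infty$. We count the indices $j<m$ in three ranges.

*Case 1* ($|p_j|\ge T$ or $0\le p_j\le1/T$). By (14), there are at most $12\kappa/(\eta T)+3$ such indices.

*Case 2* ($-T\le p_j\le0$). Here (12) gives $\kappa^2\alpha^3\ge\lambda-1$. By (13), there are $O(\kappa^{1/3})$ such indices.

*Case 3* ($1/T\le p_j\le T$). Either $\kappa\alpha\ge\lambda(1+p^2)/p$, or $\alpha=O(1/\kappa)$. In both situations (12) gives $\kappa\alpha\ge(1-o(1))\lambda(1+p^2)/p$. By (13),
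$$p_{j+1}-p_j\ge(1-o(1))\frac{\delta^2\lambda^2}{2\kappa V'(p_j)}.$$
The right side is $O(1/\kappa)$ and $V$ is increasing, so $V(p_{j+1})-V(p_j)\ge(1-o(1))\delta^2\lambda^2/(2\kappa)$. There are at most $(1+o(1))\pi\kappa/(2\delta^2\lambda^2)$ such indices.

Add the three counts, use $\pi\kappa=\sqrt n$, and let $T\to\infty$.

(ii) Only countably many $p$ satisfy $G(\alpha,pu)=0$ for some $\alpha\in\mathcal A$, or $(2p/\kappa)(1-\kappa^2/(1+p^2))=1$. There are also only countably many finite sums of the numbers $\kappa D(\alpha)$, $\alpha\in\mathcal A\setminus\{1\}$. Choose $p_0\in(0,1/n)$ so that neither $p_0$ nor $p_0$ plus such a sum is one of these values of $p$.

Starting from $r_0=p_0u$, let $a_j$ be the largest $\alpha\in\mathcal A$ with $G(\alpha,r_j)>0$, and stop at the first index $m$ for which this is $1$. The construction stops by (i), and it gives a strict chain with $\chi\ne1$. For $n\ge10$ we have $\kappa^2>1.01>1+p_0^2$, so $m\ge1$.

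Fix $T>1$ and let $n\to\infty$. If $p_j\le T$, then $G(a_j,r_j)>0$ gives $\kappa^2a_j^3\le8(1+T^2)$. Hence $j<m$, $a_j=o(1)$, and $p_{j+1}-p_j=O(\kappa^{-1/3})$. The chain therefore crosses $[1/T,T]$ in increments tending to zero.

Within that interval, $G(a_j,r_j)>0$ also gives
$$\kappa a_j(1-a_j)\le\lambda(1+p_j^2)/p_j .$$
Thus $a_j=O(1/\kappa)$ and $V(p_{j+1})-V(p_j)\le(1+o(1))\lambda^2/(2\kappa)$. It follows that
$$m_n\ge\big(V(T)-V(1/T)-o(1)\big)\,2\kappa/\lambda^2 .$$
Letting $T\to\infty$ completes the proof. ∎

**Lemma 10.** *A regular run with $\theta_k\to0$ eventually has at most $M_n$ consecutive damped steps.*

*Proof.* Suppose that $M_n+1$ consecutive damped steps occur infinitely often. By Lemma 7(i), the scaled residuals at these steps eventually have norm at most $B$. Some fixed $\alpha\in\mathcal A$ satisfies $G(\alpha,r)>0$ on this whole ball. By Lemma 7(ii), the step sizes are then bounded below.

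Pass to a subsequence of these blocks on which the step sizes are constant and the scaled residuals converge. By Lemma 7(ii), the limit is a chain of length $M_n+1$, a contradiction. ∎

## 4. Order of Convergence

We first treat exact and nearly exact steps.

**Theorem 11.** *A regular run with $\theta_k=O(h_k)$ satisfies $h_{k+M_n+2}=O(h_k^2)$. Its order is at least $2^{1/(M_n+2)}$.*

*Proof.* We have $h_{k+1}=O(\mu_k)$. For a damped step this follows from Lemma 7(i). For a unit step it follows from (11) and $ch_k^2\le\mu_k$.

For large $k$, Lemma 10 provides $j\in\{k,\dots,k+M_n\}$ with $\alpha_j=1$. Then
$$h_{k+M_n+2}\le h_{j+2}=O(\mu_{j+1}),\qquad \mu_{j+1}=ch_j^2\le ch_k^2 .$$
Iterating this estimate gives the order. ∎

The next result is a barrier that holds in every dimension.

**Theorem 12.** *Consider a regular run for which one of the following holds:*

(a) *$\theta_k=O(h_k)$;*

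(b) *$F$ is affine and $\Phi(z^0)\le0$, while the $\theta_k$ are chosen by an arbitrary rule.*

*Then $h_{k+2}\ge\varepsilon h_k^2$ for some $\varepsilon>0$ and all large $k$. The order is at most $\sqrt2$.*

*Proof.* In case (b), each $\Phi_i$ is concave by Proposition 1. By induction,
$$\Phi(z^{k+1})\le(1-\alpha_k+\alpha_k\theta_k)\Phi(z^k)\le\theta_k\Phi(z^k)\le0.\tag{15}$$
Thus, in both cases, $\theta_ku^T\Phi(z^k)\le Ch_k^2$ for some $C$.

We claim that $\mu_k=O(h_{k+1})$. If the step is damped, or if $w_k=ch_k^2/\mu_k\ge1/2$, then
$$h_{k+1}\ge\mu_{k+1}\ge\min\{1-\delta,1/2\}\,\mu_k .$$
Otherwise (10) gives
$$h_{k+1}\ge-u^T\Phi(z^{k+1})\ge\kappa d(1/2)\mu_k-O(h_k^2)-o(\mu_k).$$
Since $ch_k^2\le\mu_{k+1}\le h_{k+1}$, the claim follows here too. Finally, $ch_k^2\le\mu_{k+1}=O(h_{k+2})$. ∎

The barrier is attained when $\theta_k$ is tied to the residual.

**Theorem 13.** *Let $0<\bar\theta<1-c$ and $\theta_k=\min\{\bar\theta,h_k^{1/2}\}$. Every regular run eventually takes unit steps, satisfies*
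$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|),\qquad\mu_{k+1}=o(\mu_k),$$
*and has order at least $\sqrt2$.*

*Proof.* We first show that
$$\mu_k=o(h_k),\qquad h_k=O(\|z^k-z^*\|).\tag{16}$$

*Case 1* ($\mu_k\le h_k^{4/3}$ for all large $k$). Then $\mu_k|\ln\mu_k|=o(h_k)$, and (16) follows from (6).

*Case 2* ($\mu_k>h_k^{4/3}$ infinitely often). There are arbitrarily large $j$ with $\alpha_j=1$ and $h_j\le\mu_j^{3/4}$. Indeed, if $\mu_k>h_k^{4/3}$ and step $k$ is a unit step, take $j=k$. If it is damped, take the first later unit step $j$, which exists by Lemma 10. Lemma 7(i) then gives $h_j\le B\mu_{j-1}\le B\mu_j/(1-\delta)$.

At such indices, $\theta_jh_j\le\mu_j^{9/8}$ and $h_j^2\le\mu_j^{3/2}$. By (10),
$$\Phi(z^{j+1})=-\kappa\mu_j(u+o(1)),\qquad\mu_{j+1}=o(\mu_j).$$
Put $\omega_k=-u^T\Phi(z^k)/h_k\le1$. For a large such $j$, we have $\omega_{j+1}\ge3/4$ and $h_{j+1}\ge B\mu_{j+1}$.

Suppose that $k>j$, $\omega_k\ge1/2$, and $h_k\ge B\mu_k$. Then step $k$ is a unit step. Let $Y=\kappa\mu_kd(1-w_k)\ge0$ and $\varepsilon_k=h_k^{1/3}$. Since $h_k^2\ln^2h_k=o(\varepsilon_kh_k^{3/2})$, Lemma 6 gives
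$$-u^T\Phi(z^{k+1})\ge(\omega_k-\varepsilon_k)h_k^{3/2}+Y,\qquad h_{k+1}\le(1+\varepsilon_k)h_k^{3/2}+Y.$$
Consequently,
$$\omega_{k+1}\ge\frac{\omega_k-\varepsilon_k}{1+\varepsilon_k}\ge\omega_k-2\varepsilon_k,\qquad\frac{\mu_{k+1}}{h_{k+1}}\le4c\,h_k^{1/2}.$$
By (8), $h_k$ decreases geometrically along unit steps. The sum of the $\varepsilon_k$ along these steps is therefore less than $1/8$ if $j$ is large. Induction gives $\omega_k\ge1/2$ for all $k>j$, and $\mu_k=o(h_k)$. Since $\ln\mu_k<0$,
$$\|\Phi(z^k)+\kappa\mu_k\ln\mu_k\,u\|\ge-u^T\Phi(z^k)\ge h_k/2.$$
Now (6) proves (16).

In both cases, Lemma 7(i) shows that all late steps are unit steps. Hence $\mu_{k+1}=ch_k^2$ and, by (11),
$$h_{k+1}=O(h_k^{3/2}+\mu_k)=o(h_k).$$
It follows that $\mu_{k+1}/\mu_k=h_k^2/h_{k-1}^2\to0$. By (6),
$$\|z^{k+1}-z^*\|=O(h_{k+1}+\mu_{k+1}|\ln\mu_{k+1}|)=o(h_k),$$
which is $o(\|z^k-z^*\|)$ by (16).

Finally, $h_{k+1}\le C\max\{h_k^{3/2},h_{k-1}^2\}$ for some $C\ge1$. The numbers $y_k=-\ln(C^2h_k)$ tend to infinity and satisfy $y_{k+1}\ge\min\{3y_k/2,\,2y_{k-1}\}$. Since $3/2>\sqrt2$, induction gives $y_k\ge\varepsilon2^{k/2}$ for some $\varepsilon>0$ and all large $k$. ∎

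*Remark 14.* The term $\theta_k\Phi(z^k)$ keeps the scaled residual large, and the iterates thereby avoid the region where damping occurs. The next section shows that, without this term, the curvature of $F$ can return them to that region indefinitely.

## 5. Worst-Case Problems

In this section the constants of Algorithm 4 are arbitrary but fixed. Our first problem handles slowly decreasing inexact parameters.

**Problem 1.** Let $F(x)=x-e$, and choose $x^0$ with $\Phi(z^0)<0$. This holds whenever all components of $x^0$ are sufficiently negative.

**Lemma 15.** *On Problem 1, every choice of the $\theta_k$ gives a regular run of order at most $\sqrt2$. If $\{\theta_k\}$ is nonincreasing, then $h_k\ge\theta_k^{\,k}\|\Phi(z^0)\|$ for $k\ge1$.*

*Proof.* Here $\Phi(z)=x-e+\phi(\mu,1,0)e$, so the iterates are bounded. Suppose that $h_k\not\to0$. By (9), $\mu_k$ is bounded away from zero. The directions are then bounded, and $\Psi$ is smooth near the closure of the set of iterates. Since $\theta_k\le\bar\theta<1-c$, the step sizes are bounded below. Now (8) forces $h_k\to0$, a contradiction.

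Thus $z^k\to(0,e)$, and $e$ is a regular solution. The assertions follow from Theorem 12(b) and (15). ∎

For the second problem, let $n\ge10$ and fix the chain of Lemma 9(ii), with $m=m_n$. For $r$ near $r_0$, define
$$v(r)=\frac{1+\|r+(p_m-p_0)u\|^2}{\kappa^2},\qquad 
P(r)=\Big[\kappa\big(v(r)-1-\ln v(r)\big)-\frac b{c\sqrt n}\Big]u.\tag{17}$$
Choose the real number $b$ so that $P(r_0)=r_0$. Since $G(1,r_m)>0$, we have $v(r_0)>1$. Differentiation gives
$$P'(r_0)=\chi uu^T,\qquad \chi>0,\qquad \chi\ne1.\tag{18}$$

**Problem 2.** Put $X=1+3/\gamma$. Choose $f_0\in C^\infty(\mathbb R)$ such that
$$\tfrac12\le f_0'\le2,\qquad|f_0(\xi)-(\xi-X)|\le1,\qquad f_0(\xi)=\xi-X+b(\xi-X)^2\ \text{ near }X.$$
Such a function is obtained by cutting off the quadratic term on a small interval. Let $F_i(x)=f_0(x_i)$. The unique solution $x^*=Xe$ is regular, with $J=I$.

For each $\mu>0$, the function $\xi\mapsto\phi(\mu,\xi,f_0(\xi))$ has derivative in $[1/2,2]$. A point $z$ is therefore determined continuously by $\mu$ and its scaled residual $r$. For bounded $r$, it satisfies $\|z-z^*\|=O(\mu|\ln\mu|)$ as $\mu\to0$.

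Let $U$ be a closed ball centered at $r_0$ with radius less than $p_0$. Take it so small that the finitely many strict inequalities defining the chain persist, with the same $a_j$, when $r_0$ is replaced by any point of $U$. Put
$$A=c\kappa^2\prod_{j<m}(1-a_j)^2.$$

**Lemma 16.** *On Problem 2, start from a point with first component $\mu$ and scaled residual $r\in U$. Suppose that the next $m+2$ inexact parameters are at most $\mu^2$. For small $\mu$, the next step sizes are*
$$a_0,\dots,a_{m-1},1,1.\tag{19}$$
*The resulting point has first component $(A+o(1))\mu^2$ and scaled residual $P(r)+o(1)$. All intervening iterates and trial points are within $O(\mu|\ln\mu|)$ of $z^*$. These estimates are uniform as $\mu\to0$.*

*Proof.* By Lemma 7(ii), the first $m$ step sizes are $a_0,\dots,a_{m-1}$. They lead to a point with first component
$$\bar\mu=(1+o(1))\,\mu\prod_{j<m}(1-a_j)$$
and scaled residual $r+(p_m-p_0)u+o(1)$. The unit step is accepted there. Writing $v=v(r)$, we find from (10) that the next point $z'$ satisfies
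$$\mu'=c\kappa^2\bar\mu^2(v+o(1)),\qquad\Phi(z')=-\kappa\bar\mu(u+o(1)).$$
At $z'$ we thus have $w'=1/v+o(1)$. The unit step is accepted again, by Lemma 7(i). It gives the first component
$$\mu''=c\Psi(z')=c\kappa^2\bar\mu^2(1+o(1))=(A+o(1))\mu^2 .$$

In this last step, $\Delta\mu=O(\bar\mu^2)$, $\partial_\mu\Phi=O(|\ln\bar\mu|)$, and $\partial_x\Phi=I+o(1)$. Therefore $\Delta z=\bar\mu(0,e/\pi)+o(\bar\mu)$. Since $S$ is $C^\infty$ and $S(0,x)=F(x)$ near $x^*$, Taylor's formula gives
$$R=b\bar\mu^2e/\pi^2+o(\bar\mu^2)=\mu''\Big(\frac b{c\sqrt n}\,u+o(1)\Big).$$
The term $\theta\Phi(z')$ in (10) is $O(\mu^3)=o(\mu'')$. Since $\mu''=w'\mu'$, the new scaled residual is
$$\Big[\kappa\frac{d(1-w')}{w'}-\frac b{c\sqrt n}\Big]u+o(1).$$
This equals $P(r)+o(1)$, because $v\,d(1-1/v)=v-1-\ln v$. The location of the iterates and trial points follows from (6) and Lemma 6. ∎

The algorithm starts at the prescribed value $\mu_0$, so we must still lead it into this cycle. The next lemma also allows the arrival to be delayed arbitrarily. Define $\nu_0=c$ and $\nu_{j+1}=c\nu_j^2$.

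**Lemma 17.** *For all sufficiently large $N$, the following holds with $\nu=\nu_N$. Let $L\ge1$, $K=L+N$, $\theta_0,\dots,\theta_{K-1}\in[0,1-c)$, and $pu\in U$ be arbitrary. There are $f\in C^\infty(\mathbb R)$ and $x^0$ such that:*

(i) *$f'$ lies between two positive constants, and $f=f_0$ on $[X-\nu^{2/3},\infty)$;*

(ii) *for $F_i(x)=f(x_i)$, the first $K$ steps are unit steps with strict inequality in (8);*

(iii) *$z^K$ is the point of Problem 2 with first component $\nu$ and scaled residual $pu$.*

*Proof.* Prescribe $\mu_k=c$ for $1\le k\le L$ and $\mu_{L+j}=\nu_j$ for $j\le N$. Set
$$\varphi_k=-(2/c)^{L-k}\ \ (k<L),\qquad\varphi_k=0\ \ (L\le k<K),\qquad\varphi_K=-\nu p/\sqrt n .$$
The numbers $\Psi_k=\mu_k^2+n\varphi_k^2$ satisfy $\mu_{k+1}=c\min\{1,\Psi_k\}$.

They also satisfy $\Psi_{k+1}\le c\Psi_k$. For $k<L$, use $\Psi_{k+1}\le c^2+nc^2\varphi_k^2/4$ and $\varphi_k^2\ge4$. For $L\le k<K$, use $\Psi_{k+1}\le c^2\Psi_k^2(1+p^2)$, where the last factor is needed only for $k=K-1$, and take $N$ large. As $c<\lambda-1$, these values satisfy (8) strictly with $\alpha=1$.

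Define $\xi_k$ by $\phi(\mu_k,\xi_k,f_0(\xi_k))=\varphi_k$. Below, derivatives of $\phi$ are evaluated at this point. Since $\xi-f_0(\xi)\ge3/\gamma$ and $\mu_k\le\mu_0$, Proposition 1 gives
$$\phi_\mu\ge1/\pi,\qquad\phi_\xi\le c/(3\pi)<c/4.\tag{20}$$
Monotonicity of $\phi$ yields $\xi_0<\dots<\xi_{K-1}$. By (4) and (20), $f_0(\xi_{K-1})\le-\nu_{N-1}/\pi$. Hence, for large $N$,
$$X-\xi_{K-1}\ge\frac{\sqrt{\nu/c}}{2\pi}>\nu^{2/3}>|X-\xi_K|.$$
In particular, $\xi_{K-1}<\xi_K$.

Suppose that $f(\xi_k)=f_0(\xi_k)$ and $f'(\xi_k)=s_k$. The unit step from $(\mu_k,\xi_ke)$ ends at $(\mu_{k+1},\xi_{k+1}e)$ precisely when
$$(\phi_\xi+\phi_\zeta s_k)(\xi_{k+1}-\xi_k)=Y_k:=(1-\theta_k)|\varphi_k|+\phi_\mu\,(\mu_k-\mu_{k+1}).\tag{21}$$
We check that the solution $s_k$ is positive. Concavity in $\mu$, (4), and (20) give
$$\phi(\mu_k,\xi_k,f_0(\xi_k))-\phi(\mu_{k+1},\xi_k,f_0(\xi_k))\le2\phi_\mu\,(\mu_k-\mu_{k+1}).$$
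Using $\varphi_{k+1}\le0$, the lower bound $1/2$ on the slope in $\xi$, and $1-\theta_k>c$, we obtain
$$\xi_{k+1}-\xi_k\le2|\varphi_k|+4\phi_\mu\,(\mu_k-\mu_{k+1})\le4Y_k/c.$$
Together with (20) and (21), this proves $s_k>0$.

Choose small disjoint intervals centered at $\xi_0,\dots,\xi_{K-1}$, all to the left of $X-\nu^{2/3}$. On the $k$th interval, replace $f_0'$ by a positive smooth function that equals $s_k$ at $\xi_k$, agrees with $f_0'$ near the endpoints, and has the same integral over each half. Integration gives $f$. Take $x^0=\xi_0e$. ∎

We can now prove the main result.

**Theorem 18.** *Let $n\ge10$ and $q_n=2^{1/(m_n+2)}$. Let $\{\theta_k\}\subset[0,1-c)$ be any nonincreasing sequence fixed in advance. There are a separable, strongly monotone, globally Lipschitz $C^\infty$ map $F$ and a point $x^0$ for which Algorithm 4 generates a regular run, with $J=I$, of order at most $q_n$.*

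*Suppose in addition that*
$$\theta_k\le\exp(-q^k)\quad\text{for some }q>q_n\text{ and all large }k.\tag{22}$$
*Then $F$ and $x^0$ can be chosen so that:*

(i) *the step sizes eventually repeat the pattern (19), and the order equals $q_n$;*

(ii) *convergence is not Q-superlinear; more precisely, both*
$$\limsup_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}$$
*are at least $1-\min_ja_j$, which is positive and equals $1-O(n^{-1/2})$;*

(iii) *if $\sigma\le1/10$ and $\delta\le2/5$, statements (i) and (ii) hold for all initial points in a neighborhood of $x^0$.*

*Proof.* Suppose first that (22) fails. For every $q>q_n$, we then have $\theta_k>\exp(-q^k)$ infinitely often. On Problem 1, Lemma 15 gives $\ln(1/h_k)\le kq^k+O(1)$ at these indices. The order is therefore at most $q_n$.

Now assume (22). Let $\Lambda$ be the diameter of $U$ in the direction $u$, identified with an interval of values of $p$. By (18), we may shrink $U$ so that one of the following holds.

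- If $\chi<1$, then $P(U)\subset\operatorname{int}U$.
- If $\chi>1$, then $P$ maps the left endpoint of $\Lambda$ strictly to the left of $\Lambda$, and the right endpoint strictly to its right.

Call the $m+2$ steps of Lemma 16 a *cycle*. Choose $\nu=\nu_N$ so small that Lemma 17 applies and every cycle starting with $\mu\le2\nu$ has these properties:

- its change of scaled residual has the above property of $P$;
- its final first component lies in $[A\mu^2/2,\,2A\mu^2]$, and $2A\mu^2\le\mu/2$;
- all its iterates and trial points have distance less than $\nu^{2/3}$ from $z^*$.

Put $\ell_0=\nu/2$ and $\ell_{j+1}=A\ell_j^2/2$. Then $\ln(1/\ell_j)=O(2^j)$. Since $q^{m+2}>2$, we can choose $K>N$ so large that
$$\theta_k\le\exp(-q^K2^j)\le\ell_j^2\qquad\text{for all }j\ge0\text{ and }k\ge K+j(m+2).$$
Start Problem 2 at iteration $K$ with $\mu_K\in[\nu/2,2\nu]$. After $j$ cycles, the first component is at least $\ell_j$. Hence Lemma 16 continues to apply as long as each cycle starts with scaled residual in $U$. We show that this is so forever for some starting point with $\mu_K=\nu$ and scaled residual $pu\in U$.

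*Case 1* ($\chi<1$). Every starting scaled residual in $U$ has this property. Take $p=p_0$.

*Case 2* ($\chi>1$). By symmetry, a scaled residual that is a multiple of $u$ remains so. Put $\Lambda_0=\Lambda$. Suppose that $\Lambda_j\subset\Lambda$ is a compact interval of starting values whose scaled residuals remain in $\Lambda$ after each of the first $j$ cycles, and cover $\Lambda$ after cycle $j$.

On $\Lambda_j$ the first $j+1$ cycles have the fixed step sizes (19). The scaled residual after $j+1$ cycles is therefore continuous on $\Lambda_j$, and it takes values on both sides of $\Lambda$. Some compact subinterval $\Lambda_{j+1}\subset\Lambda_j$ is thus mapped onto $\Lambda$. Take $p\in\bigcap_j\Lambda_j$.

Apply Lemma 17 with this $p$ and $L=K-N$. The resulting run reaches the chosen point at iteration $K$. All later iterates and trial points lie where $f=f_0$, so the run repeats the cycle forever and converges to $z^*$. Moreover,
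$$\ln\big(1/\mu_{K+j(m+2)}\big)\asymp2^j .$$
Since $\mu_k$ is nonincreasing, the order equals $q_n$. This proves (i).

At the beginning and end of each damped step, the scaled residual is bounded. By (5) and $J=I$,
$$\|z^k-z^*\|=(\kappa+o(1))\,\mu_k|\ln\mu_k|$$
at these points. Along the steps of size $a_j$, both ratios in (ii) therefore tend to $1-a_j$. Lemma 9(ii) completes the proof of (ii).

For (iii), we have $\lambda-1\ge4/5$. Since $G(1,r_{m-1})<0$,
$$\sqrt{v(r_0)}\le\frac{\sqrt{1+p_{m-1}^2}}{\kappa}+D(a_{m-1})\le\sqrt{5/4}+D(2/5)<1.275.$$
Thus $\chi\le2\big(\sqrt{v(r_0)}-1/\sqrt{v(r_0)}\big)<1$, and Case 1 applies. The first $K$ steps satisfy (8) strictly, so $z^K$ depends continuously on the initial point near $x^0$. All nearby initial points give $\mu_K\in[\nu/2,2\nu]$ and a scaled residual in $U$, and the same argument applies to them. ∎

For a given rule for choosing the $\theta_k$, let $W_n$ be the infimum of the orders of all regular runs in dimension $n$.

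**Corollary 19.** *Fix $\mu_0,\gamma,\sigma,\delta$, and let $n\to\infty$ in the estimates below.*

(i) *For every nonincreasing sequence fixed in advance,*
$$W_n\le1+\frac{2\lambda^2\ln2+o(1)}{\sqrt n},$$
*where the $o(1)$ term does not depend on the sequence.*

(ii) *If $\theta_k\le\exp(-3^k)$ for all large $k$, and in particular for exact steps,*
$$W_n\ge1+\frac{2\delta^2\lambda^2\ln2-o(1)}{\sqrt n}.$$

(iii) *For every $n$ and every rule, $W_n\le\sqrt2$. Equality holds for the rule of Theorem 13.*

*Proof.* Part (i) follows from Theorem 18 and Lemma 9(ii). By (9), every regular run has $\ln(1/h_k)=O(2^k)$. The parameters in (ii) therefore satisfy $\theta_k=O(h_k)$, and Theorem 11 and Lemma 9(i) apply. Part (iii) follows from Lemma 15 and Theorem 13. ∎

For the values $\mu_0=0.01$, $\gamma=0.2$, $\sigma=0.25$, and $\delta=0.85$ used in [1], exact steps thus give
$$1+2.25/\sqrt n\le W_n\le1+3.13/\sqrt n$$
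for all large $n$. The sequence $\theta_k=4^{-(k+1)}$ used there has order one on Problem 1, by Lemma 15.

*Remark 20.* Theorem 17 of [1] asserts $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$ and $\mu_{k+1}=o(\mu_k)$ when all elements of $\partial H(z^*)$ are nonsingular. Its proof uses the local Lipschitz property stated in [1, Lemma 7(ii)]. By (5), this property fails at every regular solution, so the Clarke Jacobian is not defined there.

If the hypothesis is read as nonsingularity of $J$, both conclusions are false. A counterexample is given by Theorem 18 with the positive, admissible sequence $\theta_k=(1-c)\exp(-3^k)$. Theorem 13 restores both conclusions at regular solutions.

## 6. Final Remarks

At regular solutions, the best order that Algorithm 4 can guarantee with a nonincreasing sequence of inexact parameters fixed in advance is $1+\Theta(n^{-1/2})$. When the parameters may depend on the iterates, the best guaranteed order is exactly $\sqrt2$.

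These are worst-case results for the merit function and the update of $\mu$ used in [1]. The hard problem depends on $n$, on the constants, and on the sequence $\{\theta_k\}$. Its cycle attracts an open set of initial points under the conditions of Theorem 18(iii), but it may be repelling for other constants. The guarantees in Theorems 11 and 13 assume convergence to a strictly complementary solution. Whether they extend to degenerate solutions is left open.
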